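# 'Ideal learning' with limited memory: What a forgetful learner can acquire from independent positive examples

Claude

*Autonomous unpublished manuscript*

## Abstract

An ideal learner that remembers its whole corpus can treat the absence of a construction as evidence against it (Chater & Vitányi, 2007). We ask what survives when the learner must forget. Sentences of $\ell$ bits are drawn independently from one of $2^k$ known distributions. Computation is free, and only the memory carried between sentences is limited.

Our main theorem characterizes learnability for *every* such family, up to a constant factor in accuracy and changes in memory and data that are polynomial in the parameters. Any successful learner can be replaced by one that keeps selected sentences verbatim and counts one frequency at a time. One consequence is that deterministic finite-state languages cannot be learned to accuracy $\eta$ from polynomially many positive examples with memory polynomial in their size and $\log(1/\eta)$.

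We also determine the worst-case price of forgetting up to a constant. A learner whose memory is a fraction $\delta$ of its input makes order $k/\delta$ overgeneralization errors, when $k$ is at least of order $\ell$ and $k/\delta$ is below an exponential in $\ell$. A learner that is corrected needs at most $k$ errors and $k$ stored examples. No complexity-theoretic assumptions are used.

*Keywords:* Learnability; Language acquisition; Negative evidence; Overgeneralization; Memory–sample trade-offs

## 1. Introduction

Children discover that certain sentences are impossible, although they are seldom told so. How can a learner notice something that never happens? This is the puzzle behind Baker's (1979) paradox and behind many readings of Gold (1967).

Chater and Vitányi (2007), building on Solomonoff (1978), gave a general answer. An overgeneral grammar wastes probability on sentences that never occur, and a learner that seeks a short description of its corpus will notice the waste. If the source has a description of $k$ bits, their ideal learner makes $O(k)$ overgeneralization errors in expectation, over an infinite corpus. They asked what can be proved for more restricted ideal learners, and whether restrictions change the conclusion qualitatively.

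One restriction bears directly on the argument. An absence is a property of a whole corpus, and the ideal learner has the whole corpus before it. Human listeners quickly lose most of what they hear (Christiansen & Chater, 2016). It is tempting to suppose that a running summary, such as a set of gradually adjusted weights, could stand in for the corpus. But when is this true?

We answer this question for all finite families of sources of independent sentences, up to polynomial factors. Two uses of memory account for everything that can be done: keeping selected sentences, and counting. If these do not suffice, then no way of summarizing the input does. This gives a necessary and sufficient condition for learning, in which the speakers' probabilities may be arbitrary.

We then return to overgeneralization. For some languages with short grammars, a learner must have as much memory as it takes to store the ideal learner's entire sample, up to a constant, or else wait exponentially long. Correction removes this requirement. Thus limited memory restores a difference between positive and negative evidence that unlimited memory conceals.

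These results do not show that children need correction. Our difficult languages are artificial, our constants are poor, and our learners have unlimited computing power. The results concern what can be guaranteed in principle.

The next section, *Ideal learning with limited memory*, sets out the model. *The exemplar theorem* gives the characterization. *Recovering from overgeneralization* applies it and gives the sharp bounds. Finally, *The logical problem revisited* compares the results with earlier work.

## 2. Ideal learning with limited memory

We must specify the input, the class of learners, the measure of success and the learning method. Logarithms are to base 2, unless written $\ln$.

### 2.1. The linguistic input

A sentence is an element of $X=\{0,1\}^\ell$, and we call its bits words. The learner knows a family $\mathcal M$ of at most $2^k$ distributions on $X$, where $k\ge2$. It hears independent sentences from an unknown $\mu\in\mathcal M$. The grammatical sentences are those of positive probability.

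For a function $g$ on $X$, write $\mu(g)=\sum_x\mu(x)g(x)$. A *test* is a function $g:X\to[0,1]$.

### 2.2. The class of learners

An *$m$-bit learner* is in one of at most $2^m$ states between sentences. Its next state is an arbitrary function of its present state, the new sentence, the time, and a random tape independent of the input. Its outputs may depend on its state, the time and the tape.

Nothing else is charged. In particular, the learner may have unlimited innate knowledge of $\mathcal M$, and unlimited workspace while it processes a sentence.

### 2.3. Measuring success

Distance between distributions means total variation distance. A learner *learns $\mathcal M$ to accuracy $\eta$ from $T$ sentences* if, for every $\mu\in\mathcal M$, it then outputs a distribution within $\eta$ of $\mu$ with probability at least $2/3$.

We also use Chater and Vitányi's measure of overgeneralization. Before each word, the learner guesses that word, using its state and the current sentence so far. It errs if no grammatical sentence continues as guessed. We write $\Delta_t$ for the expected number of errors in the next sentence, given the source and the learner's predictor after $t$ sentences.

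### 2.4. The learning method: keeping exemplars and counting

Suppose that a learner entertains a hypothesis $D$. To refute it, the learner needs a test $g$ for which $\mu(g)$ differs from $D(g)$. Once it has such a test, a single counter will reveal the difference. The difficulty is to find out what to count, and a few remembered sentences may help.

A *filter with floor $\tau$* is a function $f:X\to[\tau,1]$. A *draw* through $f$ is a sentence with distribution $f(x)\mu(x)/\mu(f)$. A passive listener obtains one by accepting each sentence $x$ with probability $f(x)$ until one is accepted. This takes at most $1/\tau$ sentences on average.

A *$(B,\tau)$-probe* makes at most $B$ draws through filters with floor $\tau$, each chosen in the light of the earlier draws. It then names a test $g$. It learns nothing about the rejected sentences, not even their number.

The *advantage* of a procedure that names a test, for a nonempty subfamily $V\subseteq\mathcal M$ against a distribution $D$, is

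$$\mathbb E\,|\mu(g)-D(g)|,$$

where $\mu$ is uniform in $V$ and the procedure is run on $\mu$. Probes may toss coins. This does not increase the best advantage, since the coins can be fixed.

**Definition.** The family $\mathcal M$ is *$(B,\tau,\eta)$-transparent* if the following holds. For every distribution $D$, and every nonempty $V\subseteq\mathcal M$ whose members are all farther than $\eta$ from $D$, some $(B,\tau)$-probe has advantage greater than $\tau$.

Transparency is preserved when $B$ increases or $\tau$ decreases.

## 3. The exemplar theorem

**Exemplar Theorem.** *Let $\mathcal M$ be any family of at most $2^k$ distributions on $\{0,1\}^\ell$, heard through independent sentences. Let $m,B\ge1$ and $0<\eta,\tau\le1/2$.*

*(a) If $\mathcal M$ is $(B,\tau,\eta)$-transparent, it can be learned to accuracy $4\eta$ with*

$$O\big(k\,[B\ell+\log(k/\tau\eta)]\big)$$

*bits of memory, from a number of sentences polynomial in $k,B,1/\tau$ and $1/\eta$. The learner uses its input only to make draws through filters and to estimate one frequency at a time.*

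*(b) If any $m$-bit learner learns $\mathcal M$ to accuracy $\eta$ from $T$ sentences, then $\mathcal M$ is $(B',\tau',3\eta)$-transparent, where*

$$B'=O\big(k\,[m+\log(T/\eta)]^4\big),\qquad 1/\tau'=(mT/\eta)^{O(1)}.$$

*All implied constants are absolute.*

Consider a sequence of families indexed by a size $n$, with $k$ and $\ell$ polynomial in $n$. Call it *learnable with small memory* if every accuracy $\eta$ can be reached with $\mathrm{poly}(n,\log(1/\eta))$ bits and $\mathrm{poly}(n,1/\eta)$ sentences. The theorem immediately gives an exact criterion.

**Corollary 1.** *Such a sequence is learnable with small memory if and only if its members are $(B,\tau,\eta)$-transparent for every $\eta$, with $B=\mathrm{poly}(n,\log(1/\eta))$ and $1/\tau=\mathrm{poly}(n,1/\eta)$.*

Part (a) is an elimination argument, given in Appendix A. Part (b) is the substantial direction. A learner may rewrite all its memory after each of $T$ sentences, and $T$ may be exponential in $m$. Nonetheless, a probe that sees only polynomially many sentences in $k$, $m$ and $\log(T/\eta)$ can find something worth counting.

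**Simulation Lemma.** *Let $V$ contain at most $2^k$ distributions, and let $D$ be any distribution. Suppose that an $m$-bit learner hears $T\ge1$ sentences and names a test with advantage at least $\gamma\in(0,1]$. Put*

$$Y=8T/\gamma,\qquad M=m+3\log Y,\qquad B=130(k+2)M^4,\qquad \tau=\frac1{8M^2Y^9}.$$

*Then some $(B,\tau)$-probe has advantage greater than $\tau$.*

To deduce (b), let all members of $V$ be farther than $3\eta$ from $D$. When the learner outputs $\nu$, let it name the indicator $g$ of $\{x:\nu(x)>D(x)\}$. If $\nu$ is within $\eta$ of $\mu$, then $\nu(g)-D(g)>2\eta$, so $\mu(g)-D(g)>\eta$. The lemma therefore applies with $\gamma=\eta/2$.

The proof of the lemma has four steps. The first shows that a state can depend strongly on only a few past sentences. The second shows that a probe can imitate a short chain of such dependencies. The third shows that long chains carry little weight, unless a probe already succeeds. The fourth shows that all the weak dependencies amount to counting.

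**Proof.** Fix the learner's tape so that its advantage remains at least $\gamma$. Suppose, for a contradiction, that every $(B,\tau)$-probe has advantage at most $\tau$.

Put $\varepsilon=M^{-2}$ and $L=Y^3$. Let $j$ be the least integer with $M^j\ge Y$. Since $M,Y\ge8$, we have $1\le j\le\log Y$.

A *node* is a pair $y=(t,v)$ consisting of a time $0\le t\le T$ and a state. In the *null run*, all sentences are drawn from $D$. Let $\omega(y)$ be the probability that the null run visits $y$.

Let $P(y'|y,x)$ be the probability of visiting $y'$ when the learner starts at $y$, hears $x$, and thereafter hears sentences from $D$. We set it to zero unless $y'$ is later than $y$. Its sum over $y'$ is at most $T$. Define

$$P(y'|y)=\sum_xD(x)P(y'|y,x),$$

$$W(y'|y,x)=P(y'|y,x)\,\mathbf 1\big[P(y'|y,x)>16P(y'|y)\big].$$

In a run with nodes $y_t$ and sentences $x_t$, call a pair of times $t<u$ a *link* if $P(y_u|y_t,x_{t+1})>16P(y_u|y_t)$. To count chains of links, put $h_0=1$ and

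$$\varphi_{i,y}(x)=\sum_{y'}W(y'|y,x)h_{i-1}(y'),\qquad h_i(y)=D(\varphi_{i,y}),\qquad H_i=\sum_y\omega(y)h_i(y).$$

By the Markov property, $H_i$ is the expected number of increasing sequences of $i+1$ times in the null run whose consecutive pairs are links.

*Step 1: There are few chains.* We prove that

$$H_i\le2TM^i\qquad(0\le i\le j).\tag{1}$$

Fix a node $y'$ at time $u$. In the null run, let $p_t$ be the conditional probability of visiting $y'$ given the first $t$ sentences, for $t\le u$. This is a martingale. Let $z_t$ count the indices $s<t$ with $p_{s+1}>16p_s$. For every $a\ge0$,

$$\sqrt a\;2^{\mathbf 1[a>16]}\le(1+a)/2.$$

Taking $a=p_{t+1}/p_t$ shows that $\sqrt{p_t}\,2^{z_t}$ is a supermartingale. (If $p_t=0$, it stays zero almost surely.)

Let $Z_u$ be the number of links ending at time $u$. We obtain $\mathbb E\big[2^{Z_u}\mathbf 1[y_u=y']\big]\le\sqrt{\omega(y')}$. Summing over the at most $2^m$ nodes at time $u$ gives $\mathbb E\,2^{Z_u}\le2^{m/2}$.

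Hence $Z=\max_uZ_u$ satisfies $\Pr(Z>m+\log T+z)\le2^{-z}$ for all $z\ge0$. Integrating this tail gives, for $1\le i\le j$,

$$(\mathbb E Z^i)^{1/i}\le m+\log T+2i\le M.$$

Choosing a chain backwards from its last time shows that there are at most $(T+1)Z^i$ chains. This proves (1).

*Step 2: Probes imitate short chains.* Define the exceptional sentences at $y$ by

$$E_y=\{x:\varphi_{i,y}(x)>Lh_i(y)\text{ for some }1\le i\le j\}.$$

Markov's inequality gives $D(E_y)\le j/L$. Put $\psi_{i,y}=\varphi_{i,y}/h_i(y)$ outside $E_y$, reading $0/0$ as zero, and put $\psi_{i,y}=0$ on $E_y$. Then $0\le\psi_{i,y}\le L$ and $D(\psi_{i,y})\le1$.

Write $\mu^+(x)=\max\{\mu(x)-D(x),0\}$. Call a pair $(\mu,y)$ *exposed* if $\mu^+(\psi_{i,y})>\varepsilon$ for some $1\le i\le j$. For a nonnegative measure $C$ on pairs, define

$$(\mathcal LC)(\mu,y')=\sum_{y:\,(\mu,y)\text{ not exposed}}\ \sum_{x\notin E_y}C(\mu,y)\,\mu^+(x)\,W(y'|y,x),$$

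$$c(C)=\sum_y\ \max_{\text{tests }g}\ \sum_{\mu\in V} C(\mu,y)\,|\mu(g)-D(g)|.$$

Let $A_0(\mu,y)=\omega(y)/|V|$, let $A_i=\mathcal L^iA_0$, and let $A=A_0+\dots+A_{j-1}$. We prove that, for each $i<j$,

$$A_i\le Y^3\pi_i,\tag{2}$$

where $\pi_i$ is the joint law of $\mu$ and a node produced by a probe with at most $i$ draws. The probe may fail to produce a node, so $\pi_i$ has mass at most 1.

The probe first chooses a node $y$ with probability $\omega(y)h_i(y)/H_i$. Then, for $a=i,i-1,\dots,1$, it does the following at its current node $y$.

1. It draws $x$ through the filter $(1+\psi_{a,y})/(1+L)$, whose values are at least $\tau$.
2. If $\varphi_{a,y}(x)=0$, it fails. Otherwise it moves to $y'$ with probability $W(y'|y,x)h_{a-1}(y')/\varphi_{a,y}(x)$.

Consider a path of nodes and sentences that contributes positive weight to $A_i$. Its sentences are not exceptional, so, working backwards from $h_0=1$, all the denominators along it are positive. In particular, $A_i=0$ if $H_i=0$, and that case can be ignored.

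At an unexposed pair, $\mu(\psi_{a,y})\le1+\varepsilon\le2$. So $x$ is drawn with probability at least $\mu(x)\psi_{a,y}(x)/3$, and each step of the path has probability at least

$$\tfrac13\,\mu^+(x)\,W(y'|y,x)\,\frac{h_{a-1}(y')}{h_a(y)}.$$

The factors $h$ cancel along the path, giving $A_i\le3^iH_i\pi_i$. By (1) and $M^i<Y$, we have $3^iH_i\le2TM^{2i}\le Y^3$. This proves (2).

On reaching a node, the probe may name any test it likes. Our assumption therefore gives $c(\pi_i)\le\tau$, and so

$$c(A)\le Y^4\tau.\tag{3}$$

*Step 3: Long chains and exposed pairs have little weight.* Write $|C|$ for total mass. We prove that

$$|A_j|\le\gamma/4,\qquad A(\text{exposed})\le12Y^8M^2\tau.\tag{4}$$

By the definition of exposure, $\sum(\mathcal LC)h_{i-1}\le\varepsilon\sum Ch_i$ for $1\le i\le j$, where the sums range over pairs. Iterating gives

$$|A_j|\le\varepsilon^jH_j\le2TM^{-j}\le\gamma/4.$$

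For the second bound, fix one of the laws $\pi_i$ and an index $1\le a\le j$. Write $\psi=\psi_{a,y}$, where $y$ is the node produced. The probe could name $\psi/L$. Hence the event $|\mu(\psi)-D(\psi)|>\varepsilon/8$ has probability at most $8L\tau/\varepsilon$.

Suppose that this event does not occur, but that $\mu^+(\psi)>\varepsilon$. Extend the probe by $\lceil128(k+2)/\varepsilon^2\rceil$ draws through $(1+\psi)/(1+L)$. It still makes at most $B$ draws in all.

For $\nu\in V$, put $g_\nu=\psi\,\mathbf 1[\nu>D]$. The sample mean of $g_\nu/(1+\psi)$ has expectation $\mu(g_\nu)/(1+\mu(\psi))$. By Hoeffding's inequality, with probability at least $1/2$ all these means are within $\varepsilon/16$ of their expectations. Multiplying them by $1+D(\psi)\le2$ then estimates every $\mu(g_\nu)$ to within $\varepsilon/4$.

The probe chooses the $\nu$ with the largest estimate of $\mu(g_\nu)-D(g_\nu)$, and names $g_\nu/L$. Since $\mu(g_\mu)-D(g_\mu)=\mu^+(\psi)>\varepsilon$, the named test has discrepancy at least $\varepsilon/2L$. So this second case has probability at most $4L\tau/\varepsilon$.

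Summing over $a$ gives $\pi_i(\text{exposed})\le12jL\tau/\varepsilon\le12Y^4M^2\tau$. Together with (2), this proves (4).

*Step 4: The real run is almost dominated by $A$.* Draw $\mu$ uniformly from $V$ and run the learner on $\mu$. At each time, discard just enough probability to stay below $A$. That is, let $\widetilde J(\mu,y)$ be the mass arriving at $(\mu,y)$, and let $J=\min(\widetilde J,A)$ be the mass that continues. Let $\kappa=|\widetilde J-J|$ be the total discarded. The learner's advantage is at most $\kappa+c(A)$.

We claim that

$$\widetilde J(\mu,y')\le A_0(\mu,y')+\sum_{y,x}J(\mu,y)\,[\mu(x)-D(x)]\,P(y'|y,x).\tag{5}$$

This holds at time zero. To pass from one time to the next, write $\mu=D+(\mu-D)$. In the $D$ part, use $J\le\widetilde J$ and the inductive hypothesis: one null step carries each term on the right to the corresponding term at the next time. The $\mu-D$ part supplies the terms whose node $y$ is at the current time. This proves (5).

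Split $P$ in (5) as $(P-W)+W$. As a function of $x$, the first part is $16P(y'|y)$ times a test. Since $J\le A$, the absolute values of its contributions sum, over all $(\mu,y')$, to at most $16T\,c(A)$.

In the second part, replace $\mu-D$ by $\mu^+$, and distinguish three kinds of term.

- Unexposed pairs with $x\notin E_y$ contribute at most $\mathcal LA$.
- Exposed pairs contribute total mass at most $T\,A(\text{exposed})$.
- Sentences in $E_y$ contribute total mass at most $T\sum J(\mu,y)\mu(E_y)$. Since $|J|\le T+1$, this is at most $T(T+1)j/L+T\,c(A)\le\gamma/4+T\,c(A)$.

Now $A_0+\mathcal LA=A+A_j$, and $\widetilde J-J$ is the positive part of $\widetilde J-A$. Therefore

$$\kappa\le|A_j|+\gamma/4+17T\,c(A)+T\,A(\text{exposed}).$$

By (3) and (4), the learner's advantage is at most

$$\frac\gamma2+30TY^8M^2\tau=\Big(\frac12+\frac{30}{64}\Big)\gamma<\gamma.$$

This is the required contradiction. □

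## 4. Recovering from overgeneralization

The Exemplar Theorem indicates where to look for difficulty. Suppose that a general rule has rare exceptions, and that no simple frequency points towards them. Every sentence heard obeys the general rule, and a small collection of sentences says almost nothing about which ones are missing.

### 4.1. Finite-state languages

**Corollary 2.** *Let $d=\lfloor\sqrt n\rfloor$. Let $\mathcal M_n$ consist of the uniform distributions on those nonempty sets of $dn$-bit sentences that are accepted by deterministic automata with at most $4n^2$ states. This sequence is not learnable with small memory. Indeed, for $\eta=2^{-d}/4$ and large $n$, learning from $\mathrm{poly}(n,1/\eta)$ sentences requires at least $\eta^{-1/5}$ bits.*

**Proof.** Here $k=O(n^2\log n)$. Put $q=2^d$, and let $U$ be uniform. Divide each sentence into $d$ blocks of $n$ bits. For nonzero $\theta_1,\dots,\theta_d\in\{0,1\}^n$, forbid exactly those sentences in which, for every $i$, block $i$ has even inner product with $\theta_i$. An automaton need only track the position, the current parity, and whether some block has already been odd.

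Let $V$ be the resulting subfamily. Each $\mu_\theta\in V$ is at distance $1/q>3\eta$ from $U$, and $\mu_\theta\le\frac q{q-1}U$.

The function $1-\mu_\theta/U$ is an average of $q-1$ parity characters, one for each nonempty set of blocks. As $\theta$ varies, each of these is uniform over at least $2^n-1$ distinct characters. Parseval's identity therefore gives, for every test $g$,

$$\mathbb E_\theta|\mu_\theta(g)-U(g)|\le\tau_0:=(2^n-1)^{-1/2}.$$

Consider a $(q,\tau)$-probe with $\tau=2^{-n/8}$. Call a filter $f$ unusual if $|\mu_\theta(f)-U(f)|>\tau/q$. Until an unusual filter is used, the likelihood ratio of the draws, under $\mu_\theta$ against $U$, is at most

$$\Big(\frac q{q-1}\Big)^q\Big(1+\frac1q\Big)^q<11.$$

Under $U$, the draws are independent of $\theta$. So the first unusual filter occurs at a given stage with probability at most $11q\tau_0/\tau$. The probe's advantage is thus at most $11\tau_0(1+q^2/\tau)$, which is less than $\tau$ for large $n$.

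Hence $\mathcal M_n$ is not $(q,2^{-n/8},3\eta)$-transparent. A learner with fewer than $\eta^{-1/5}$ bits and polynomially many sentences would contradict part (b) of the Exemplar Theorem. □

### 4.2. The price of forgetting

The characterization allows polynomial slack. For the worst case, we can determine the price up to a constant.

First consider what verbatim storage achieves. The uniform Bayesian mixture over $\mathcal M$ has total expected Kullback–Leibler loss at most $k\ln2$ nats. Giving probability $p$ to impossible next words costs at least $-\ln(1-p)\ge p$. So $\sum_t\mathbb E\Delta_t\le k\ln2$, by the argument of Chater and Vitányi. This has two consequences.

- A learner can keep the first $N$ sentences, and average the mixture's predictors based on the first $0,\dots,N-1$ of them. From then on, $\mathbb E\Delta_t\le(k\ln2)/N$.
- A learner can keep every $\lceil1/\delta\rceil$th sentence, and apply the mixture to those. Its expected total error is at most $\lceil1/\delta\rceil k\ln2$.

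Thus $4qk$ stored sentences bring the expected error rate below $1/4q$. Can a cleverer use of memory do much better?

Let $n\ge512$ be a multiple of 64. Take integers $1\le r\le2^{n/4}$ and $1\le d\le n/32$, and put

$$k=2rn,\qquad q=2^d,\qquad\ell=n+d.$$

A sentence consists of a context $u$, in the field with $2^n$ elements, followed by an ending of $d$ bits. A grammar is a polynomial $\theta$ of degree less than $2r$ over this field. In context $u$, it forbids one ending $e_\theta(u)$, namely the first $d$ bits of $\theta(u)$. Let $\mu_\theta$ be uniform on the remaining sentences.

Each grammar is given by $k$ bits, and grammaticality can be checked in polynomial time. The source has Kolmogorov complexity at most $k+O(\log k)$, so the ideal learner makes $O(k)$ errors in all.

**Forgetting Theorem.** *For this family, let a learner have $m\le qkn/4096$ bits. With probability at least $1-2^{-k/32}$, over a uniform $\theta$, the corpus and the learner's tape,*

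$$\Delta_t\ge\frac1{4q}\qquad\text{for every }0\le t\le2^{n/32}.$$

The proof is in Appendix B. The threshold is of order $qk\ell$, the size of the sample that the verbatim learner stores. Below it, the learner overgeneralizes at a constant fraction of the chance rate, for exponentially many sentences.

**Corollary 3.** *Take $d=n/64$ and $0<\delta\le1$. Suppose that a learner holds at most $2^{n/64}+\delta t\ell$ bits after $t$ sentences. Then, for some $\theta$,*

$$\sum_t\mathbb E\Delta_t\ge2^{-18}\min\{k/\delta,\;2^{n/64}\}.$$

**Proof.** Let $T_0=\lfloor q\min\{2^{-14}k/\delta,\,q\}\rfloor$. Then $1\le T_0\le2^{n/32}$. Up to time $T_0$, the memory is at most $q+2n\delta T_0\le qkn/4096$. Freeze the learner at that time and apply the theorem. The expected total error, averaged over $\theta$, is at least $T_0/8q$. Rounding $T_0$ down loses at most a factor of 2. □

So, when $k/\delta\le2^{n/64}$, keeping every $\lceil1/\delta\rceil$th sentence is optimal up to a constant.

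### 4.3. The value of correction

Now suppose that the learner is told whenever its guess is impossible. The halving method (Barzdin & Freivalds, 1972; Littlestone, 1988) then applies to any family of $2^k$ languages.

The learner accepts a next word if the extended prefix is allowed by at least half the languages consistent with its stored examples. It guesses an accepted word, if there is one. It stores a labelled prefix only when an accepted guess is corrected, or when an unaccepted word is spoken. Each stored example halves the surviving languages, and each error causes an example to be stored. So there are at most $k$ errors, and $O(k\ell)$ bits suffice.

Take $k$ polynomial in $n$ and $\delta=2^{-n}$ in Corollary 3. With polynomial memory, a corrected learner makes at most $k$ errors. Every learner with polynomial memory and positive evidence alone makes $2^{\Omega(n)}$ expected errors on some language of the same family.

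## 5. The logical problem revisited

### 5.1. Absence as evidence

The ideal learner's bound on overgeneralization depends on the complexity of the language, and not on how rare its exceptions are. Our results show where rarity is paid for. A correction points to an exception. Positive examples each exclude only a small fraction of the possible grammars, and this evidence has to be accumulated somewhere.

If the learner knows what to count, accumulating it is cheap. This is the situation when it asks whether a particular verb ever occurs in a particular construction. If a few exemplars reveal what to count, it is still cheap. The Exemplar Theorem says that, up to polynomial factors, these are the only cheap cases. It thereby identifies what prior constraints must accomplish for a forgetful learner: they must make the family transparent. Keeping the grammars short is not enough.

### 5.2. Relationship to earlier work

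Memory limits have long been studied in Gold's tradition, including learners that retain a bounded number of examples (Lange & Zeugmann, 1996). Kleinberg, Mehrotra, Saberi and Velegkas (2026), and Flammarion, Pabbaraju, Papazov, Stouras and Svensson (2026), study memory in generation in the limit. There the presentation is adversarial. Our lower bounds hold for random input, the setting in which absence is informative.

With no draws allowed, transparency is a form of the statistical dimension that characterizes learning from statistical queries (Feldman, 2017). Steinhardt, Valiant and Wager (2016) showed that such learning needs little memory, and Appendix A uses their idea of recording only highly informative answers. Draws through filters are a restricted form of conditional sampling (Canonne, Ron, & Servedio, 2015).

Gonen, Lovett and Moshkovitz (2020) give a partial characterization of bounded-memory learning from labelled examples. Aliakbarpour, Bun and Smith (2023) give trade-offs in terms of the number of candidate distributions. To our knowledge, the Simulation Lemma and the resulting criterion for arbitrary finite families of distributions are new. Step 1 is related in spirit to the information measure of Braverman, Garg and Woodruff (2020).

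The Forgetting Theorem belongs to the line of work begun by Raz (2016). Appendix B adapts the moment method of Raz (2017) and Garg, Raz and Tal (2018). The use of higher moments when each example is weak comes from Garg, Kothari, Liu and Raz (2021); their bound for noisy parity has recently been made optimal (arXiv:2612.49123). What is new in this part is the tight bound for learning exceptions from their absence, and the resulting separation from learning with correction.

### 5.3. Open questions

The Exemplar Theorem does not resolve factors polynomial in $k$ and $\ell$. It therefore does not subsume Raz's quadratic bound, and its fourth power is unlikely to be optimal. We have not extended the characterization to dependent sentences, or to learners with limited computation. The main empirical question is whether the exceptions found in natural languages form a transparent family with modest parameters.

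## 6. Conclusion

For independent sentences from a finite family, learning with limited memory is governed by one quantity, up to polynomial factors: the number of selected sentences needed to discover what to count. Where that number is large, no running summary can replace the corpus. Positive evidence then contains enough information to eliminate overgeneralization, but a forgetful learner cannot extract it from a modest corpus, although a few corrections would suffice.

## Appendix A. Proof of part (a) of the Exemplar Theorem

The learner maintains a subfamily $V$, initially $\mathcal M$, and a shortlist of distributions. It proceeds in rounds of fixed length until $V$ is empty. All choices of probes, tests and medians follow fixed rules.

Let $D$ be the average of $V$. If at least half of $V$ lies within $\eta$ of $D$, the learner adds $D$ to the shortlist and removes those members. This ends the round.

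Otherwise, apply transparency to the members farther than $\eta$ from $D$. This gives a deterministic probe whose advantage over all of $V$ exceeds $\tau/2$. Let $\operatorname{med}(g)$ be a median of the values $\nu(g)$, for $\nu\in V$. Some deterministic probe, run on a uniform $\nu\in V$, satisfies

$$\mathbb E\,|\nu(g)-\operatorname{med}(g)|>\tau/4.\tag{A.1}$$

Indeed, if some test has $|D(g)-\operatorname{med}(g)|>\tau/4$, the probe that simply names it will do. If none does, the original probe will do, by the triangle inequality.

Call $\nu$ *detectable* if this probe, run on $\nu$, gives $|\nu(g)-\operatorname{med}(g)|\ge\tau/8$ with probability at least $\tau/16$. By (A.1), at least a fraction $\tau/16$ of $V$ is detectable.

The learner makes $O(\tau^{-1}\log(k/\tau))$ trials. In each, it runs the probe and then estimates $\mu(g)$ to within less than $\tau/16$. For the estimate, it hears $O(\tau^{-2}\log(k/\tau))$ fresh sentences and increments a counter with probability $g(x)$ at each.

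- If an estimate is at least $\operatorname{med}(g)+\tau/16$, it removes all $\nu$ with $\nu(g)\le\operatorname{med}(g)$, and ignores the rest of the round.
- If an estimate is at most $\operatorname{med}(g)-\tau/16$, it acts symmetrically.
- If neither happens in any trial, it removes the detectable members.

Whatever the data, every round removes at least a fraction $\tau/16$ of $V$. So there are $O(k/\tau)$ rounds. Shortlisting and cutting at a median each remove at least half, so these occur at most $k+1$ times in all.

Allow $O(\tau^{-1}\log(kB/\tau))$ sentences for each draw. With suitable constants, Hoeffding's inequality and a union bound show that the following all hold with probability at least $5/6$:

- every draw is completed;
- every estimate is accurate;
- a median cut occurs in every round in which $\mu$ is a detectable member of $V$.

In that event, $\mu$ can leave $V$ only through shortlisting. Hence some shortlisted distribution is within $\eta$ of $\mu$.

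The learner need not store $V$ or the shortlist. For each median cut, it records the round number, the direction, and the at most $B$ sentences drawn in that trial. It can reconstruct everything else from this record and the clock. Together with the current draws and counter, this takes $O(k[B\ell+\log(k/\tau)])$ bits.

Finally, it chooses among the shortlisted $D_1,\dots,D_s$ by the method of Yatracos (1985). Let $d_a$ be the maximum of $|D_a(F)-\mu(F)|$ over the sets $F=\{x:D_b(x)>D_c(x)\}$. The learner estimates each $d_a$ to within $\eta/2$, with overall probability at least $5/6$. It counts one set at a time, and keeps only the running maximum and the best candidate so far. This takes $O(\log(k/\eta))$ further bits and polynomially many sentences.

If $D_b$ is within $\eta$ of $\mu$, the chosen $D_a$ has $d_a\le d_b+\eta\le2\eta$. Its distance from $D_b$ is at most $d_a+d_b\le3\eta$. So it is within $4\eta$ of $\mu$. □

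## Appendix B. Proof of the Forgetting Theorem

It suffices to treat each fixed value of the learner's tape. Let $U$ be uniform on all sentences, and put

$$T=2^{n/32},\qquad\sigma=2^{-n/8},\qquad\Lambda=2^{k/32},\qquad\beta=qn/64,\qquad R=\frac q{q-1}.$$

The likelihood ratio $\rho_\theta=\mu_\theta/U$ is at most $R\le2^{2/q}\le2$. Using $q\le2^{n/32}$, we have

$$2\sigma\beta R^\beta\le\frac n{32}\,2^{-n/16}\le\frac1T,\qquad 2^m\le\Lambda^{\beta/2},\qquad\beta\ge16.\tag{B.1}$$

*Step 1: A fixed test detects few grammars.* For a uniform $\theta$, the endings $e_\theta(u)$ are uniform and $2r$-wise independent. So, for a fixed test $g$, the average $2^{-n}\sum_ug(u,e_\theta(u))$ has the same $2r$th central moment as under full independence. Integrating Hoeffding's tail bound shows that this moment is at most $2\,r!\,2^{-(n+1)r}\le(r2^{-n})^r$. Consequently,

$$\Pr_\theta\Big(\Big|2^{-n}\sum_ug(u,e_\theta(u))-U(g)\Big|>\sigma\Big)\le\Big(\frac r{2^n\sigma^2}\Big)^r\le\Lambda^{-8}.\tag{B.2}$$

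Moreover,

$$\mu_\theta(g)-U(g)=\frac{U(g)-2^{-n}\sum_ug(u,e_\theta(u))}{q-1}.$$

So $|\mu_\theta(g)-U(g)|>\sigma$ also holds for at most a fraction $\Lambda^{-8}$ of the grammars.

*Step 2: A large set of grammars is rarely favoured.* Run the learner on $U$. Let $v_t$ be its state, with distribution $\omega_t$. States with $\omega_t(v)=0$ are unreachable under every source and can be ignored. Define $\lambda_0=1$ and

$$\widetilde\lambda_{t+1}(v,\theta)=\mathbb E_U\big[\lambda_t(v_t,\theta)\rho_\theta(x_{t+1})\,\big|\,v_{t+1}=v\big],\qquad\lambda_{t+1}=\widetilde\lambda_{t+1}\mathbf 1[\widetilde\lambda_{t+1}\le\Lambda].$$

Stop a run on $\mu_\theta$ when it reaches a state with $\widetilde\lambda_t(v,\theta)>\Lambda$. By induction, $\omega_t(v)\lambda_t(v,\theta)$ is the probability under $\mu_\theta$ of being in state $v$ at time $t$ without having been stopped.

Fix a set $S$ containing at least a fraction $\Lambda^{-5}$ of the grammars, and write $\langle\cdot\rangle$ for the average over $\theta\in S$. Put $G_t=\max\{1,\langle\lambda_t(v_t,\theta)\rangle\}$. Define $\widetilde G_t$ in the same way from $\widetilde\lambda_t$, so that $G_t\le\widetilde G_t$. For a fixed $v_t$, let

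$$z(x)=\max\{1,\langle\lambda_t\rho_\theta(x)\rangle\}/G_t\le R.$$

Let $F$ be the set of $x$ with $\langle\lambda_t(\rho_\theta(x)-1)\rangle>0$. By Step 1 and $\lambda_t\le\Lambda$,

$$\mathbb E_U(z-1)_+\le\frac{\langle\lambda_t\,[\mu_\theta(F)-U(F)]\rangle}{G_t}\le\sigma+\Lambda\cdot\Lambda^{-8}\cdot\Lambda^{5}\le2\sigma.$$

Since $z^\beta\le1+\beta R^\beta(z-1)_+$, Jensen's inequality and (B.1) give

$$\mathbb E_U\widetilde G_{t+1}^{\,\beta}\le(1+1/T)\,\mathbb E_UG_t^\beta.$$

Hence $\mathbb E_U\widetilde G_t^{\,\beta}\le3$ for all $1\le t\le T$.

*Step 3: Few runs are stopped.* Suppose that a state $v$ at time $t$ stops at least a fraction $\Lambda^{-5}$ of the grammars. Apply Step 2 with $S$ the set of those grammars. This gives $\omega_t(v)\le3\Lambda^{-\beta}$. By (B.1), all such states at time $t$ together have probability at most $3\cdot2^m\Lambda^{-\beta}\le3\Lambda^{-8}$ under $U$.

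Always $\widetilde\lambda_t\le2\Lambda$. So the probability that a run on a random $\mu_\theta$ is stopped by time $T$ is at most

$$2T\Lambda(\Lambda^{-5}+3\Lambda^{-8})\le8T\Lambda^{-4}.$$

*Step 4: The remaining runs overgeneralize.* Fix a time and a state. Let $g(x)$ be the probability that the learner guesses the last word of $x$, given the preceding words. Then $U(g)=1/2$.

In each context, the forbidden sentence without its last word is heard with probability $2^{-n}/(q-1)$. Therefore

$$\Delta_t=\frac{2^{-n}}{q-1}\sum_ug(u,e_\theta(u)).$$

By (B.2), this is less than $1/4q$ for at most a fraction $\Lambda^{-8}$ of the grammars. Since $\lambda_t\le\Lambda$, the probability that a run is unstopped and has $\Delta_t<1/4q$ at a given time is at most $\Lambda^{-7}$.

The total probability of an exception to the theorem is thus at most $8T\Lambda^{-4}+(T+1)\Lambda^{-7}$. Since $T\le\Lambda$, this is at most $\Lambda^{-1}=2^{-k/32}$. □
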